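# Policy Learning by a Conformal Magician

Claude

*Autonomous unpublished manuscript*

**Abstract**

A program with $k$ slots decides on $n$ applicants as they arrive. It may never exceed capacity, and it must treat all eligible applicants with the same probability in every arrival order. Ikegami (2026) learns an eligibility rule for such a program from a finite class, assuming that the covariate distributions are known. We remove that assumption. Our *conformal magician* uses held-out covariates to equalize treatment probabilities exactly, on average over the held-out sample, for every distribution and sample size. We also determine the minimax regret relative to the best arrival-neutral policy. With $N$ observations per population, VC dimension $d$, overlap $\eta$, and known covariate distributions, total regret is of order $\min\{k,\sqrt{nkd\log(en/k)/(\eta N)}\}$. Not knowing the distributions adds at most a term of order $\sqrt{nkd\log(k)/N}$. This term is unavoidable in large samples when $n\ge 2k$, and it disappears under Ikegami's benchmark.

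Keywords: treatment choice; capacity constraints; minimax regret; online contention resolution; conformal prediction.

## 1 Introduction

When applicants arrive one at a time and slots are limited, an early admission can leave no room for a later applicant with an equal claim. A program that wants access to be independent of arrival time must sometimes turn early applicants away. How often it should do so depends on how many eligible applicants it expects. That number, like the gains from treatment, usually has to be learned from data.

Ikegami (2026) calls the requirement of a common treatment probability *arrival neutrality*. That paper meets it by combining empirical welfare maximization (EWM) with the conservative magician of Alaei (2012). Its main result, Theorem 4, concerns a finite class $\mathcal H$ and $S$ populations with known covariate distributions. It gives exact capacity, exact neutrality, and, with probability $1-\delta$, total regret at most

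$$
\frac{2n}{\eta}\sqrt{\frac{2\log(2S|\mathcal H|/\delta)}{N}}. \tag{1}
$$

We improve this result in three respects. First, we obtain exact neutrality without knowing the covariate distributions. For that case Ikegami's Theorem E.1 gives only a common floor on treatment probabilities. Second, we measure regret against the best arrival-neutral policy, whereas (1) compares with a smaller family of implementations. Third, we obtain the optimal rate, for VC classes. Since welfare is at most $k$, (1) is informative only when $N$ is large relative to $(n/k)^2$. Against the same benchmark, our bounds need $N$ to be large only relative to $(n/k)\log(en/k)$.

Section 2 sets out the model. Section 3 recalls the magician and shows that its best feasible level is Lipschitz in a Hellinger-type distance between eligibility probabilities, with constant $4/\sqrt k$ (Proposition 1). This lets estimated probabilities compete with the best neutral policy.

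Section 4 constructs the conformal magician. It converts eligibility indicators with unknown means into independent indicators whose means the planner chooses, and feeds these to the conservative magician. A second randomization enforces capacity without disturbing neutrality (Theorem 1). Treatment probabilities here average over a held-out covariate sample as well as over earlier applicants. Without such averaging, one cannot in general improve on a lottery that ignores eligibility (Proposition 2).

Section 5 gives the learning guarantees. Theorem 2 keeps Ikegami's information assumptions and implementation guarantees and strengthens the welfare bound. Theorem 3, our main result, covers unknown covariate distributions. Section 6 gives matching lower bounds.

**Related literature.** We follow the regret approach to treatment choice of Manski (2004), Kitagawa and Tetenov (2018), and Athey and Wager (2021). The last two papers obtain $\sqrt{d/N}$ rates for VC classes, and Sun (2026) studies estimated budget constraints. Our estimation bound is a standard localization of the kind developed by Li et al. (2001). We use it to find how minimax regret depends on capacity.

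Jiang et al. (2025) characterize the optimal magician for known probabilities, and our Lemma A.1 is a probabilistic form of their linear programming duality. Aminian et al. (2026), also with known probabilities, make the entire law of the selected set independent of the order. Feldman et al. (2025) and Dughmi et al. (2026) study contention resolution from samples. The latter obtain a floor of $1-O(k^{-1/2})$ from one sample per element, and the optimal value $1/2$ for $k=1$ from two, given that the probabilities sum to at most $k$. Arsenis and Kleinberg (2022) obtain time-independent selection for one slot from two samples per distribution, at a constant-factor loss. We require equal probabilities under every distribution and vanishing loss on each instance, and the sample may be much smaller than the number of applicants.

Our construction borrows two devices. The independence of sequential randomized ranks comes from online conformal prediction (Vovk, 2002); Dütting et al. (2026) use ranks among fresh samples to control eligibility probabilities in a prophet problem. Hypergeometric averaging, which preserves an expectation as a sample grows, is familiar from Bernoulli factories (Nacu and Peres, 2005).

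## 2 Setting

We use the model of Ikegami (2026), except that the covariate distributions need not be known.

### 2.1 Applicants, eligibility, and implementation

There are $k\ge1$ slots and $n\ge k$ applicants. Applicant $i$ has an observed environment $s_i\in\{1,\dots,S\}$, covariates $X_i\in\mathcal X$, and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$.

**Assumption 1** (Arrivals). The sequence $\sigma=(s_1,\dots,s_n)$ is fixed in advance and unknown. It belongs to the set $\Sigma(\mathcal C)$ of sequences whose environment counts lie in a known nonempty set $\mathcal C$. Given $\sigma$, the vectors $(X_i,Y_i(0),Y_i(1))$ are independent with laws $P_{s_i}$.

An *eligibility rule* $h$ consists of functions $h_s:\mathcal X\to\{0,1\}$. Write $Z_i=h_{s_i}(X_i)$. An *implementation rule* $M$ observes $s_i$, $X_i$, and the earlier environments, covariates, and decisions. It then chooses $A_i\in\{0,Z_i\}$, possibly at random, with $\sum_iA_i\le k$ on every realization.

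We allow $M$ to consult a *calibration sample* of $m$ covariate draws from each environment. These draws are independent of each other and of everything else. For fixed distributions $P_s$, they are simply part of the rule's randomization.

### 2.2 Arrival neutrality and welfare

**Definition 1.** The rule $M$ is *arrival-neutral at level* $\gamma$ if $\mathbb P(A_i=1\mid X_i=x;\sigma)=\gamma$ for all $\sigma\in\Sigma(\mathcal C)$, all $i$, and almost every eligible $x$. The probability averages over earlier applicants and the randomization of $M$, including any calibration sample.

Welfare is $V(h,M)=\min_{\sigma}\mathbb E[\sum_iA_i\{Y_i(1)-Y_i(0)\}\mid\sigma]$. Define

$$
p_s(h)=\mathbb E_{P_s}h_s(X),\qquad 
\mu_s(h)=\mathbb E_{P_s}[h_s(X)\{Y(1)-Y(0)\}],\qquad 
J(h)=\min_{c\in\mathcal C}\sum_sc_s\mu_s(h).
$$

For $v\in[0,1]^S$, let $B(v)=\max_{c\in\mathcal C}\sum_sc_sv_s$, so that $|J(h)|\le B(p(h))$. Given $X_i$, the decision $A_i$ is independent of applicant $i$'s potential outcomes. Neutrality at level $\gamma$ therefore gives $V(h,M)=\gamma J(h)$ (Ikegami, 2026, Lemma 1).

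## 3 The magician

We first state the known results that we use, and then bound the cost of overstating the magician's inputs. Proofs are in Appendix A.

### 3.1 Existing guarantees

The magician has $k$ wands and sees boxes with labels $x=(x_1,\dots,x_L)\in[0,1]^L$. It chooses whether to open box $i$, written $G_i=1$, before learning $Z_i$. The $Z_i$ are independent Bernoulli($x_i$) variables, and a wand breaks when $G_iZ_i=1$. Let $\gamma_k^*(x)\in(0,1]$ be the largest opening probability that can be given to all boxes, with value one for the empty sequence.

The following facts build on Alaei (2012) and Jiang et al. (2025). In this generality they are in Ikegami (2026, Theorem 1, Lemma B.1, Corollary B.1, Proposition B.2, and Appendices C.1 and G.2).

**(M1)** For $\gamma\le\gamma_k^*(x)$, the $\gamma$-conservative magician has $\mathbb P(G_i=1)=\gamma$ for every $i$ and never breaks more than $k$ wands. It chooses $G_i$ from $\gamma$, the labels seen so far, earlier breaks, and independent randomization. In particular, $\gamma_k^*(x)\sum_ix_i\le k$.

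**(M2)** A level $\gamma\in(0,1]$ satisfies $\gamma\le\gamma_k^*(x)$ if and only if $\Psi_L(k-1)\le1-\gamma$. Here, for integers $z$,

$$
\Psi_1(z)=(-z)_+,\qquad \Psi_{i+1}(z)=\Psi_i(z)+x_i[\gamma-1+\Psi_i(z-1)-\Psi_i(z)]_+ .
$$

**(M3)** Let $\Gamma_k(B)$ be the infimum of $\gamma_k^*(x)$ over finite sequences with $\sum_ix_i\le B$. Then $B\Gamma_k(B)$ is nondecreasing in $B$ and at most $k$, and $\Gamma_k(k)\ge1/2$.

**(M4)** For $v\in[0,1]^S$, let $v_\sigma$ be $(v_{s_1},\dots,v_{s_n})$ with its zeros deleted, and put

$$
g(v)=\min_{\sigma\in\Sigma(\mathcal C)}\gamma_k^*(v_\sigma).
$$

The largest level at which $h$ has an arrival-neutral implementation is $g(p(h))$.

It follows that $g(v)\ge\Gamma_k(B(v))$ and $g(v)B(v)\le k$. For a class $\mathcal H$ containing the empty rule, the two benchmarks are

$$
V_*^{\rm mag}=\sup_{h\in\mathcal H}\Gamma_k(B(p(h)))J(h)
\quad\le\quad 
V^{\rm AN}=\sup_{h\in\mathcal H}g(p(h))J(h)\quad\le\quad k .
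$$

Bound (1) uses the first, while the second is the best welfare of any arrival-neutral policy. They can differ: in Ikegami's five-slot example, the reported values are $1.626$ and $1.719$.

### 3.2 Sensitivity of the best level

Unlike $\Gamma_k$, the level $\gamma_k^*(x)$ depends on more than the sum of the labels. A small amount of mass on rarely eligible applicants can lower it sharply, as Appendix D shows. Small probabilities are also estimated more accurately, however, and on a square-root scale the two effects offset each other.

**Proposition 1** (Square-root stability). *Let $x,x'\in[0,1]^L$ with $x\le x'$ coordinatewise, and let $0\le\nu\le1/(Lk)$. Then*

$$
\gamma_k^*(x')\ge\Big(1-\frac{4\rho}{\sqrt k}\Big)\gamma_k^*(x),
\qquad 
\rho^2=\sum_{j=1}^L\Big(\sqrt{x_j'+\nu}-\sqrt{x_j+\nu}\Big)^2 .
$$

## 4 Implementation with Unknown Eligibility Probabilities

This section fixes $h$ and constructs an implementation that does not use $p(h)$. Proofs are in Appendix B.

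### 4.1 Why a calibration sample is needed

**Proposition 2** (Neutrality without calibration). *Let $S=1$, $X\sim\mathrm{Bernoulli}(p)$, and $h(x)=x$. If one implementation rule without a calibration sample is arrival-neutral under $n$ distinct values of $p\in(0,1]$, its level is at most $k/n$.*

Conditional on all of its data, any learning procedure is such a rule. Unless its level is at most $k/n$, it is therefore conditionally neutral for at most $n-1$ values of $p$. The level $k/n$ is available simply by reserving slots for $k$ randomly chosen positions.

### 4.2 The conformal magician

Choose any labels $u\in[0,1]^S$ with $u_s=0$ exactly when $h_s\equiv0$. Call $s$ *served* if $u_s>0$. Applicants from other environments are skipped.

Each served environment keeps a *pool*, consisting of its calibration sample and all its earlier applicants. Before applicant $i$ arrives, the pool of environment $s$ has $m_{is}$ members, of whom $T_{is}$ are eligible. For a pool of size $m'\ge m$ with $t$ eligible members, let $T'$ be the number eligible among $m$ members drawn without replacement, and set

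$$
\phi_s(m',t)=\mathbb E\min\Big\{1,\frac{u_s(m+1)}{T'+1}\Big\},
\qquad 
\chi_i=\prod_{s\text{ served}}\phi_s(m_{is},T_{is}).
$$

Each factor is a known hypergeometric sum.

**Definition 2** (Conformal magician). When applicant $i$ arrives from a served environment $s$, the program takes three steps.

1. It shows the label $u_s$ to the $g(u)$-conservative magician, which chooses $G_i$.
2. It draws an independent $U_i$ uniformly from $(0,1)$, computes $q_i=(T_{is}+Z_i)/(m_{is}+1)$, and forms the *mark*
$$
\tilde Z_i=\begin{cases}\mathbf 1\{U_i\le u_s/q_i\},&Z_i=1,\\ \mathbf 1\{U_i\le (u_s-q_i)/(1-q_i)\},&Z_i=0.\end{cases}
$$
The magician loses a wand if $G_i\tilde Z_i=1$.
3. It sets $A_i=G_iZ_i\mathbf 1\{U_i\le\chi_i\}$.

**Theorem 1** (Exact neutrality for every distribution). *Under Assumption 1, the conformal magician treats at most $k$ applicants for every calibration sample and every deployment realization. For all distributions $P_s$, it is arrival-neutral at level*

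$$
g(u)\prod_{s\text{ served}}\beta_s,\qquad 
\beta_s=\mathbb E\min\Big\{1,\frac{u_s(m+1)}{\mathrm{Bin}(m,p_s(h))+1}\Big\}. \tag{2}
$$

Although the pools are reused, the marks are independent Bernoulli variables with means $u_{s_i}$, and past marks are independent of the current pool counts. The magician thus receives exact labels. The threshold $\chi_i$ is small enough that every treatment breaks a wand, and it has the same mean at every position. Inaccurate labels can lower the common level, but they cannot make it differ across applicants.

## 5 Magician-Adjusted EWM at the Optimal Rate

We now learn the eligibility rule, first with known and then with unknown covariate distributions. Throughout, $C$ denotes a universal constant whose value may change between uses. Proofs are in Appendix C.

**Assumption 2** (Class and experimental data). The class $\mathcal H$ is countable and contains the empty rule. For each $s$, the class $\{h_s:h\in\mathcal H\}$ has VC dimension at most $d\ge1$. The planner observes $N$ independent draws of $(X,D,Y)$ per environment, independently across environments and of the deployment. In environment $s$, $(X,Y(0),Y(1))\sim P_s$ and $Y=Y(D)$. Given $X$, the assignment $D$ is independent of the potential outcomes and has known propensity $e_s(X)\in[\eta,1-\eta]$, where $0<\eta\le1/2$.

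Let $\hat p_s(h)$ and $\hat\mu_s(h)$ be the averages, over the experimental sample of environment $s$, of

$$
h_s(X)\qquad\text{and}\qquad h_s(X)\Big\{\frac{DY}{e_s(X)}-\frac{(1-D)Y}{1-e_s(X)}\Big\},
$$

and let $\hat J(h)=\min_{c\in\mathcal C}\sum_sc_s\hat\mu_s(h)$. Given labels $u(h)$ for each rule, the planner chooses $\hat h\in\mathcal H$ with

$$
g(u(\hat h))\hat J(\hat h)\ \ge\ \sup_{h\in\mathcal H}g(u(h))\hat J(h)-1/N . \tag{3}
$$

**Proposition 3** (Localized estimation error). *There is a universal constant $C_0\ge2$ with the following property. For $\nu\in(0,1]$ and $\delta\in(0,1)$, put*

$$
\ell_\nu=d\log(e/\nu)+\log(S/\delta),\qquad r_\nu=C_0\sqrt{\ell_\nu/N}.
$$

*Under Assumption 2, with probability at least $1-\delta/2$, all $s$ and $h$ satisfy*

$$
\big|\sqrt{\hat p_s(h)+\nu}-\sqrt{p_s(h)+\nu}\big|\le r_\nu,\qquad 
|\hat\mu_s(h)-\mu_s(h)|\le r_\nu\sqrt{\frac{p_s(h)+\nu}{\eta}}+\frac{r_\nu^2}{\eta}.
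$$

Write $\ell=\ell_{k/n}=d\log(en/k)+\log(S/\delta)$.

### 5.1 Known covariate distributions

Take $u(h)=p(h)$ in (3). The implementation $\widehat M$ runs the $g(p(\hat h))$-conservative magician with exact labels, skips environments with zero labels, and sets $A_i=G_iZ_i$.

**Theorem 2** (Policy learning with known covariate distributions). *Suppose Assumptions 1 and 2 hold.*

*(i) (Capacity.) At most $k$ applicants are treated, whatever the data and the deployment realization.*

*(ii) (Exact arrival neutrality.) Conditional on any experimental sample, $\widehat M$ is arrival-neutral at level $g(p(\hat h))$.*

*(iii) (Welfare.) With probability at least $1-\delta$,*

$$
0\le V^{\rm AN}-V(\hat h,\widehat M)\le C\min\Big\{k,\sqrt{\frac{nk\,\ell}{\eta N}}\Big\}.
$$

The gains of a narrow rule are estimated with small variance, while those of a broad rule are multiplied by a small treatment probability. This is why $n$ in (1) can be replaced by $\sqrt{nk}$. For a finite class with $|\mathcal H|\ge2$ we may take $d\le\log_2|\mathcal H|$. The bound is then at most $C\sqrt{\eta(k/n)\log(en/k)}$ times (1), despite the stronger benchmark. Theorem 2 also holds for unequal sample sizes $N_s$, with $N$ defined by $n/N=\max_{c\in\mathcal C}\sum_sc_s/N_s$.

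### 5.2 Unknown covariate distributions

Take a calibration sample of size $m=N$. No new data are needed, since holding out half of the experiment changes only the constants. Set $u_s(h)=0$ if $h_s\equiv0$, and otherwise

$$
u_s(h)=\min\Big\{1,\ \min_{\nu\in\{k/n,\ 1/(nk)\}}\Big[\big(\sqrt{\hat p_s(h)+\nu}+2r_\nu\big)^2-\nu\Big]\Big\}. \tag{4}
$$

Choose $\hat h$ by (3), and let $\widehat M$ be the conformal magician with labels $u(\hat h)$.

Data cannot distinguish a zero eligibility probability from a very small one. The comparison with $V^{\rm AN}$ therefore uses the following condition.

**Assumption 3** (Null environments). For every $h\in\mathcal H$, the rule obtained by setting $h_s\equiv0$ wherever $p_s(h)=0$ belongs to $\mathcal H$.

This holds whenever the class is closed under switching environments off, as assumed in Ikegami (2026, Appendix E). Taking that closure does not change $d$.

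**Theorem 3** (Policy learning with unknown covariate distributions). *Suppose Assumptions 1 and 2 hold.*

*(i) (Capacity.) At most $k$ applicants are treated, whatever the experimental sample, calibration sample, and deployment realization.*

*(ii) (Exact arrival neutrality.) Conditional on any experimental sample, $\widehat M$ is arrival-neutral. Its level $\gamma$ is given by (2) with $h=\hat h$ and $u=u(\hat h)$.*

*(iii) (Welfare.) With probability at least $1-\delta$ over the experimental sample, $1-N^{-1/2}\le\gamma/g(u(\hat h))\le1$ and*

$$
V_*^{\rm mag}-V(\hat h,\widehat M)\le C\min\Big\{k,\sqrt{\frac{nk\,\ell}{\eta N}}\Big\}. \tag{5}
$$

*If Assumption 3 also holds, then on the same event*

$$
0\le V^{\rm AN}-V(\hat h,\widehat M)\le C\min\Big\{k,\sqrt{\frac{nk}{N}\Big(\frac{\ell}{\eta}+d\log k\Big)}\Big\}. \tag{6}
$$

Parts (i) and (ii) involve no failure probability and do not depend on the value of $C_0$. The planner does not know $\gamma$, but part (iii) places it close to the computable number $g(u(\hat h))$.

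The guarantee in part (ii) differs in kind from Ikegami's Theorem E.1. That theorem gives a floor conditional on all data, with high probability. Ours gives equality for every experimental sample after averaging over the calibration sample.

## 6 Lower Bounds

By (M4), every arrival-neutral implementation of $h$ has regret at least

$$
\mathrm{Reg}(h)=V^{\rm AN}-[g(p(h))J(h)]_+ .
$$

We bound this quantity for every, possibly randomized, choice of $\hat h\in\mathcal H$ from the data. The proof is in Appendix D.

**Theorem 4** (Minimax lower bounds). *Fix $n\ge k$, $d\ge1$, and $\eta\in(0,1/2]$.*

*(i) (Known covariate distributions.) For every $N$, there are a finite class and a family of distributions satisfying Assumptions 1–3, with $S=1$ and a common covariate distribution, such that every $\hat h$ satisfies*

$$
\mathrm{Reg}(\hat h)\ge C^{-1}\min\Big\{k,\sqrt{\frac{nkd\log(en/k)}{\eta N}}\Big\}
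$$

*with probability at least $1/3$ under some member of the family.*

*(ii) (Unknown covariate distributions.) Suppose $n\ge2k$ and $N$ is sufficiently large given $n,k,d,\eta$. There are a finite class and a family satisfying Assumptions 1–3, with $S\le2$, such that every $\hat h$ based on the experimental sample and a calibration sample of size $N$ satisfies*

$$
\mathrm{Reg}(\hat h)\ge C^{-1}\sqrt{\frac{nkd}{N}\Big(\frac{\log(en/k)}{\eta}+\log k\Big)}
$$

*with probability at least $1/3$ under some member of the family.*

For fixed $\delta<1/3$ and a bounded number of environments, Theorem 2 is therefore sharp in $n,k,d,\eta$, and $N$ simultaneously. Bound (6) is sharp in the range covered by part (ii). We do not claim that its $\log k$ term is needed at smaller sample sizes.

## 7 Conclusion

Exact capacity and exact arrival neutrality are attainable without knowing who applies. A held-out covariate sample makes any chosen labels exact for the magician, so errors in those labels affect only the common treatment probability. The resulting procedure attains a sharper rate than (1) against the same benchmark. It also approaches the best arrival-neutral policy, at a rate that is optimal in large samples when $n\ge2k$.

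Our constants are universal but not explicit. Choosing the labels (4) well in moderate samples is a useful next step, and by Theorem 1 no such choice can affect capacity or neutrality.

## A Proofs for Section 3

A *selector* $a$ inspects $Z_{L-1},\dots,Z_1$ in that order and chooses $a_j\in\{0,Z_j\}$ as a function of $Z_{L-1},\dots,Z_j$. There are finitely many selectors. Write $Q=1+\sum_{j<L}a_j$.

**Lemma A.1** (Ratio formula). *For every $x\in[0,1]^L$,*

$$
K(x):=\frac{k}{\gamma_k^*(x)}=\max_aK_a(x),\qquad K_a(x)=\frac{k\,\mathbb E_xQ}{\mathbb E_x\min\{Q,k\}} .
$$

*Proof.* The recursion in (M2) can be written as

$$
\Psi_{i+1}(z)=(1-x_i)\Psi_i(z)+x_i\max\{\Psi_i(z),\ \Psi_i(z-1)-(1-\gamma)\}.
$$

This is the Bellman equation for maximizing $\mathbb E[(R-z)_+-(1-\gamma)R]$, where $R$ is the number of successes taken among $Z_i,\dots,Z_1$. Hence

$$
\Psi_L(k-1)-(1-\gamma)=\max_a\mathbb E[(Q-k)_+-(1-\gamma)Q]=\max_a\mathbb E[\gamma Q-\min\{Q,k\}].
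$$

By (M2), $\gamma\le\gamma_k^*(x)$ exactly when this is nonpositive. $\square$

*Proof of Proposition 1.* Each $K_a$ is a ratio of polynomials whose denominator is at least one. Thus $K$ is continuous, and we may assume $x,x'\in(0,1)^L$.

*Step 1: derivatives at an optimal selector.* Fix any point of $(0,1)^L$, denoted $x$ in Steps 1 and 2. Let $a$ attain $K(x)$, and put $\gamma=k/K(x)$ and $f(q)=\gamma q-\min\{q,k\}$. Then $a$ maximizes $\mathbb E_xf(Q)$, and the maximum is zero. For $j<L$, the quotient rule gives

$$
\partial_jK_a(x)=\frac{k\{\mathbb E[f(Q)\mid Z_j=1]-\mathbb E[f(Q)\mid Z_j=0]\}}{\gamma\,\mathbb E\min\{Q,k\}} .
$$

Modify $a$ only on $\{Z_j=0\}$, by treating the remaining boxes as though $Z_j$ had been one. Given $Z_j=0$, the modified count has the law of $Q-a_j$ given $Z_j=1$. Optimality of $a$ therefore gives

$$
\mathbb E[f(Q)\mid Z_j=0]\ge\mathbb E[f(Q-a_j)\mid Z_j=1].
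$$

Moreover, $f(Q)-f(Q-a_j)\le\gamma\mathbf 1\{Q>k\}$. Let $\alpha=\mathbb P(Q>k)$ and $\alpha_j=\mathbb P(Q>k\mid Z_j=1)$. Since $\mathbb E\min\{Q,k\}\ge1-\alpha+k\alpha$,

$$
\partial_jK_a(x)\le w_j:=\frac{k\alpha_j}{1-\alpha+k\alpha}\le k .
$$

Set $w_L=0$, since $K_a$ does not depend on $x_L$.

*Step 2: the size of the derivatives.* The variables $(Z_j-x_j)/\sqrt{x_j(1-x_j)}$ are orthonormal. Bessel's inequality applied to $\mathbf 1\{Q>k\}-\alpha$ gives

$$
\sum_{j<L}\frac{x_j}{1-x_j}(\alpha_j-\alpha)^2\le\alpha(1-\alpha).
$$

By the triangle inequality and $1-\alpha+k\alpha\ge\max\{k\alpha,\,2\sqrt{k\alpha(1-\alpha)}\}$,

$$
\Big(\sum_jx_jw_j^2\Big)^{1/2}\le\Big(\sum_{j<L}x_j\Big)^{1/2}+\frac{\sqrt k}{2}\le\frac32\sqrt{K(x)} .
$$

The last step uses $K(x)\ge k$ and, from the selector that takes every success, $K(x)\ge\sum_{j<L}x_j$. Consequently,

$$
\sum_j(x_j+\nu)w_j^2\le\tfrac94K(x)+L\nu k^2\le4K(x). \tag{A.1}
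$$

*Step 3: integration.* Join the two given sequences by the path $x(t)$, $0\le t\le1$, along which $y_j(t)=\sqrt{x_j(t)+\nu}$ is linear. Then $\dot y_j\ge0$ and $\|\dot y\|_2=\rho$. As a maximum of finitely many smooth functions, $K(x(t))$ is Lipschitz. At interior points where it is differentiable, its derivative equals that of any maximizing $K_a(x(t))$. Step 1, (A.1), and Cauchy–Schwarz give, almost everywhere,

$$
\frac{d}{dt}K(x(t))\le2\sum_jw_jy_j\dot y_j\le4\rho\sqrt{K(x(t))}.
$$

Thus $\sqrt{K(x')}\le\sqrt{K(x)}+2\rho\le\sqrt{K(x)}\,(1+2\rho/\sqrt k)$. The inequality $(1+z)^{-2}\ge1-2z$ for $z\ge0$ completes the proof. $\square$

## B Proofs for Section 4

*Proof of Proposition 2.* The function $b_i(p)=\mathbb P_p(A_i=1\mid X_i=1)$ is a polynomial of degree at most $i-1$. In particular, $b_1$ is constant. Neutrality at $n$ points gives $b_i-b_1$ at least $n$ roots, so $b_i\equiv b_1$. Capacity at $p=1$ then yields $nb_1\le k$. $\square$

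*Proof of Theorem 1.* Fix $\sigma$ and index only the applicants from served environments.

*Step 1: capacity.* For a pool of size $m'$ with $t$ eligible members, Vandermonde's identity gives

$$
\mathbb E\frac1{T'+1}
=\frac{\sum_{j\ge0}\binom{t+1}{j+1}\binom{m'-t}{m-j}}{(t+1)\binom{m'}{m}}
\le\frac{\binom{m'+1}{m+1}}{(t+1)\binom{m'}{m}}
=\frac{m'+1}{(t+1)(m+1)} .
$$

Hence $\phi_s(m',t)\le u_s(m'+1)/(t+1)$. Every factor of $\chi_i$ is at most one, so $\chi_i\le u_{s_i}/q_i$ when $Z_i=1$. The mark and the treatment decision use the same $U_i$, which gives $A_i\le G_i\tilde Z_i$. The magician breaks at most $k$ wands, so $\sum_iA_i\le k$.

*Step 2: the marks.* Write $T_i=(T_{is})_s$. We show by induction that $\tilde Z_1,\dots,\tilde Z_{i-1}$ and the vector $T_i$ are mutually independent, with $\tilde Z_j\sim\mathrm{Bernoulli}(u_{s_j})$. There is nothing to prove for $i=1$.

Suppose the claim holds for $i$. Since $(Z_i,U_i)$ is independent of the past, $(T_i,Z_i,U_i)$ is independent of the earlier marks. So is $(\tilde Z_i,T_{i+1})$, which is a function of it.

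Let $s=s_i$. The eligibility indicators in its enlarged pool are i.i.d. and independent of the other pools. By exchangeability, $\mathbb P(Z_i=1\mid T_{i+1})=T_{i+1,s}/(m_{is}+1)=q_i$. Therefore

$$
\mathbb P(\tilde Z_i=1\mid T_{i+1})=\min\{q_i,u_s\}+(u_s-q_i)_+=u_s .
$$

Thus $\tilde Z_i$ has the required law and is independent of $T_{i+1}$, completing the induction.

*Step 3: neutrality.* By Step 2, (M1), and $g(u)\le\gamma_k^*(u_\sigma)$, we have $\mathbb P(G_i=1)=g(u)$. The decision $G_i$ is a function of earlier marks and the magician's own randomization. It is therefore independent of $T_i$, and hence of $\chi_i$. Since $X_i$ and $U_i$ are independent of each other and of $(G_i,\chi_i)$, for almost every eligible $x$,

$$
\mathbb P(A_i=1\mid X_i=x;\sigma)=\mathbb E[G_i\chi_i]=g(u)\,\mathbb E\chi_i .
$$

A random subsample of size $m$ from an i.i.d. pool is itself i.i.d., so $\mathbb E\phi_s(m_{is},T_{is})=\beta_s$. The pools are independent, which gives $\mathbb E\chi_i=\prod_s\beta_s$. $\square$

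## C Proofs for Section 5

We use three standard inequalities. Let $\mathcal F$ be a countable class with envelope $F\le\bar F$, where $\bar F$ is a constant. Suppose $\sup_{f\in\mathcal F}Pf^2\le\varsigma^2\le PF^2$ with $\varsigma>0$. Write $W=\sup_{f\in\mathcal F}|P_Nf-Pf|$, where $P_N$ is the empirical measure of $N$ independent draws from $P$.

* A class of indicators with VC dimension at most $d$ has $L^1$ covering number at most $e(d+1)(2e/\epsilon)^d$ at radius $\epsilon\le1$, under every probability measure (Haussler, 1995).
* Suppose that, for every finitely supported probability measure $\lambda$ and every $\epsilon\le1$, the $L^2(\lambda)$ covering number of $\mathcal F$ at radius $\epsilon\|F\|_{\lambda,2}$ is at most $(A/\epsilon)^v$, where $A\ge e$ and $v\ge1$. With $H=v\log(A\|F\|_{P,2}/\varsigma)$, we have $\mathbb EW\le C(\varsigma\sqrt{H/N}+\bar FH/N)$ (Chernozhukov et al., 2014, Corollary 5.1).
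* With probability at least $1-e^{-t}$, $W\le C(\mathbb EW+\varsigma\sqrt{t/N}+\bar Ft/N)$ (Bousquet, 2002).

*Proof of Proposition 3.* Fix $s$. Let $\xi$ be either the constant one, with $b=1$, or the inverse-propensity score in the definition of $\hat\mu_s$, with $b=2/\eta$. In both cases $|\xi|\le b$ and $\mathbb E[\xi^2\mid X]\le b$. The mean of $h_s\xi$ is $p_s(h)$ or $\mu_s(h)$, respectively.

For $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge\nu$, consider $\mathcal F=\{h_s\xi:p_s(h)\le a\}$. Take $F=(\xi^2+b)^{1/2}\le\sqrt2\,b$ and $\varsigma^2=ab$, and note that $b\le PF^2\le2b$. Apply Haussler's bound at radius $\epsilon^2$ to the measure proportional to $F^2d\lambda$. This verifies the covering condition with $A=2e$ and $v=2d$, so $H\le Cd\log(e/\nu)$.

There are at most $2S/\nu$ choices of $(s,\xi,a)$. Take $t=\log(4S/(\nu\delta))\le C\ell_\nu$ and a union bound. For each $s$ and $h$, some admissible $a$ satisfies $p_s(h)\le a\le2(p_s(h)+\nu)$. Hence, with probability at least $1-\delta/2$,

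$$
|(P_N-P)h_s\xi|\le C\Big\{\sqrt{b(p_s(h)+\nu)\ell_\nu/N}+b\ell_\nu/N\Big\}
$$

for all $s$, $h$, and both choices of $\xi$. This gives the bound for $\hat\mu_s$.

For $\hat p_s$, omit the arguments and put $y=|\sqrt{\hat p+\nu}-\sqrt{p+\nu}|$. Then $y\max\{y,\sqrt{p+\nu}\}\le|\hat p-p|$. If $y>0$, it follows that $y\le C\sqrt{\ell_\nu/N}+C\ell_\nu/(Ny)$, and so $y\le C\sqrt{\ell_\nu/N}$. $\square$

**A common step.** Put $r=r_{k/n}$ and $\varepsilon=r\sqrt{nk/\eta}$, so that $1/N\le k/\sqrt N\le\varepsilon$. Regret never exceeds $2k$, so in proving the regret bounds we may assume $\varepsilon\le k$.

Work on the event of Proposition 3 with $\nu=k/n$, and suppose $u(h)\ge p(h)$ for all $h$. Then $g(u(h))B(p(h))\le k$. Cauchy–Schwarz gives

$$
g(u(h))|\hat J(h)-J(h)|
\le g(u(h))\,r\sqrt{\frac{n\{B(p(h))+k\}}{\eta}}+\frac{nr^2}{\eta}
\le\sqrt2\,\varepsilon+\frac{\varepsilon^2}{k}\le3\varepsilon .
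$$

Together with (3), this yields

$$
g(u(\hat h))J(\hat h)\ge\sup_{h\in\mathcal H}g(u(h))J(h)-7\varepsilon . \tag{C.1}
$$

*Proof of Theorem 2.* Conditional on the data, the labels are exact and $G_i$ is independent of $X_i$. Parts (i) and (ii) follow from (M1). Thus $V(\hat h,\widehat M)=g(p(\hat h))J(\hat h)$, and (C.1) gives part (iii).

With unequal samples, Proposition 3 holds with $r_s=C_0\sqrt{\ell/N_s}$ in environment $s$. The Cauchy–Schwarz step uses only $\sum_sc_sr_s^2\le nr^2$, which holds for the stated $N$. $\square$

**Lemma C.1** (Cost of calibration). *Let $m=N$ and $\nu\in(0,1]$. If $u_s=1$ or $\sqrt{u_s+\nu}\ge\sqrt{p_s(h)+\nu}+r_\nu$, then $1-\beta_s\le1/(S\sqrt N)$.*

*Proof.* Omit $s$ and $h$. If $u=1$, then $\beta=1$. Otherwise put $a=\sqrt u-\sqrt p$. Concavity of the square root gives $a\ge r_\nu\ge2/\sqrt N$. Also $2a\sqrt u\ge u-p\ge2r_\nu\sqrt\nu$.

Let $T\sim\mathrm{Bin}(N,p)$ and $\bar p=(T+1)/(N+1)$. Since $\sqrt{\bar p}\le\sqrt{T/N}+a/2$,

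$$
(1-u/\bar p)_+\le\frac{2}{\sqrt u}\big(\sqrt{\bar p}-\sqrt u\big)_+\le\frac2{\sqrt u}\big(\sqrt{T/N}-\sqrt p-a/2\big)_+ .
$$

The Bernoulli relative entropy satisfies $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's bound therefore gives $\mathbb P(\sqrt{T/N}-\sqrt p>t)\le e^{-Nt^2}$ for $t>0$. Hence

$$
1-\beta\le\frac2{\sqrt u}\int_{a/2}^\infty e^{-Nt^2}dt
\le\frac{2e^{-Na^2/4}}{Na\sqrt u}
\le\frac{2e^{-\ell_\nu}}{Nr_\nu\sqrt\nu}
\le\frac1{S\sqrt N},
$$

where we used $C_0\ge2$ and $e^{-\ell_\nu}\le\nu/S$. $\square$

*Proof of Theorem 3.* Conditional on the experimental sample, $\hat h$ and $u(\hat h)$ are fixed. Theorem 1 gives parts (i) and (ii).

For part (iii), work on the event that Proposition 3 holds for both values of $\nu$ in (4). This event has probability at least $1-\delta$. On it, for all $s$, $h$, and both values of $\nu$,

$$
p_s(h)\le u_s(h),\qquad \sqrt{u_s(h)+\nu}\le\sqrt{p_s(h)+\nu}+3r_\nu . \tag{C.2}
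$$

*Step 1: the common level.* Every served environment satisfies the hypothesis of Lemma C.1, with $\nu$ attaining the inner minimum in (4). Thus $\prod_s\beta_s\ge1-N^{-1/2}$, which is the claim about $\gamma$. Since $g(u(\hat h))|J(\hat h)|\le k$ and $k/\sqrt N\le\varepsilon$, (C.1) gives

$$
V(\hat h,\widehat M)=\gamma J(\hat h)\ge\sup_{h\in\mathcal H}g(u(h))J(h)-8\varepsilon . \tag{C.3}
$$

The empty rule has value zero, so it remains to compare with rules having $J(h)>0$.

*Step 2: comparison with $V_*^{\rm mag}$.* Fix such a rule. Write $J=J(h)$, $B=B(p(h))$, and $B'=B(u(h))$, so that $0<J\le B\le B'$. By (M3),

$$
g(u(h))J\ge\Gamma_k(B')J\ge\frac B{B'}\Gamma_k(B)J\ge\Gamma_k(B)J-\Gamma_k(B)(B'-B).
$$

By (C.2) with $\nu=k/n$ and Cauchy–Schwarz, $B'-B\le6r\sqrt{n(B+k)}+9nr^2$. Hence

$$
\Gamma_k(B)(B'-B)\le6r\sqrt{2nk}+9nr^2\le11\varepsilon .
$$

Combining this with (C.3) proves (5).

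*Step 3: comparison with $V^{\rm AN}$.* Switching off the environments with $p_s(h)=0$ changes neither $p(h)$ nor $J(h)$. By Assumption 3, we may therefore suppose that $u(h)$ and $p(h)$ have the same zero coordinates.

Put $r'=r_{1/(nk)}$. For each $\sigma$, apply Proposition 1 to $p(h)_\sigma\le u(h)_\sigma$ with $\nu=1/(nk)$. By (C.2), $\rho\le3r'\sqrt n$. Minimizing over $\sigma$ gives $g(u(h))\ge(1-12r'\sqrt{n/k})_+\,g(p(h))$. Since $g(p(h))J(h)\le k$,

$$
g(u(h))J(h)\ge g(p(h))J(h)-12r'\sqrt{nk}.
$$

Now (C.3) and $\ell_{1/(nk)}=\ell+2d\log k$ give the upper bound in (6). Nonnegativity follows from part (ii) and (M4). $\square$

## D Proofs for Section 6

Both constructions use a grid with $d$ rows and $\Lambda\ge16$ cells per row. A nonempty rule makes exactly one cell in each row eligible. No two cells in a row can be shattered, so the VC dimension is at most $d$. A parameter $\theta\in\{1,\dots,\Lambda\}^d$ identifies the best cell in each row. Let $\omega$ be the fraction of rows in which $\hat h$ misses that cell, with $\omega=1$ for the empty rule.

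**Lemma D.1** (Identifying the best cells). *Let $\mathbb P_\theta$ be the law of the data. Suppose that for each row $j$ there is a law $\mathbb Q_{\theta,j}$, not depending on $\theta_j$, with $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_{\theta,j})\le\frac14\log\Lambda$. Then $\mathbb P_\theta(\omega\ge1/4)\ge1/3$ for some $\theta$.*

*Proof.* Draw $\theta$ uniformly. Given its other coordinates, the mutual information between $\theta_j$ and the data is at most $\frac14\log\Lambda$. By Fano's inequality, row $j$ is missed with probability at least $1-\frac14-\log2/\log\Lambda\ge\frac12$. Thus $\frac12\le\mathbb E\omega\le\frac14+\frac34\mathbb P(\omega\ge1/4)$. $\square$

*Proof of Theorem 4(i).* Take $\Lambda=16\lceil n/k\rceil\le32n/k$. Let $X$ be uniform on the grid, and let the propensity equal $\eta$. Potential outcomes are Bernoulli($1/2$), except that $Y(1)$ is Bernoulli($1/2+\tau$) on the cells $(j,\theta_j)$, where

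$$
\tau=\min\Big\{\frac12,\sqrt{\frac{\Lambda d\log\Lambda}{16\eta N}}\Big\}.
$$

Obtain $\mathbb Q_{\theta,j}$ by removing the effect in row $j$. Since $\mathrm{kl}(\frac12+\tau\|\frac12)\le4\tau^2$, the divergence is at most $4N\eta\tau^2/(\Lambda d)\le\frac14\log\Lambda$.

Every nonempty rule has eligibility probability $1/\Lambda\le k/n$. By (M3), these rules share a level of at least $1/2$. Therefore $\mathrm{Reg}(\hat h)\ge\omega n\tau/(2\Lambda)$. Finally,

$$
\frac{n\tau}{\Lambda}\ge\min\Big\{\frac k{64},\sqrt{\frac{nkd\log(en/k)}{512\,\eta N}}\Big\},
$$

and Lemma D.1 applies. $\square$

*Proof of Theorem 4(ii).* A calibration sample carries no information about $\theta$ in the preceding construction. For large $N$, part (i) thus gives the term involving $\log(en/k)/\eta$. That term dominates, up to a constant, when $k<18$. It suffices to construct, for $k\ge18$, a problem with regret of order $\sqrt{nkd\log(k)/N}$.

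Let $\mathcal C=\{(k,n-k)\}$. In environment 1, $Y(1)=1$ and $Y(0)=0$, and every nonempty rule makes everyone eligible. In environment 2, both outcomes are zero. Let $\kappa(p)$ be the maximum of $K$ over all orderings of $k$ labels equal to one and $n-k$ labels equal to $p$. A nonempty rule with $p_2(h)=p>0$ has value $g(p(h))J(h)=k^2/\kappa(p)$.

*Step 1: a point at which $\kappa$ is steep.* At $p=0$, every selector has $Q\le k+1$ almost surely, so $\kappa(0)\le k+1$.

Now take $p=18/(nk)$ and place environment 1 first. Consider the selector that takes the first success it sees among the $n-k-1\ge n/3$ inspected boxes of environment 2. If it finds one, it also takes all $k$ boxes of environment 1; otherwise it takes nothing. Then $Q=k+2$ with probability $\pi\ge1-e^{-6/k}\ge3/k$, and $Q=1$ otherwise. By Lemma A.1,

$$
\kappa(p)\ge k+\frac{2\pi k}{1-\pi+\pi k}\ge k+\frac32 .
$$

Let $p^\dagger\le18/(nk)$ be the first point at which $\kappa=k+3/2$. The function $\kappa$ is a maximum of finitely many rational functions without poles in $[0,1]$. It is therefore Lipschitz, and continuously differentiable outside a finite set. We have $\int_0^{p^\dagger}\kappa'(p)\,dp\ge1/2$ and $\int_0^{p^\dagger}p^{-1/2}dp\le2\sqrt{18/(nk)}$. Hence some $p^\circ\in(0,p^\dagger)$ outside that finite set satisfies

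$$
\sqrt{p^\circ}\,\kappa'(p^\circ)\ge\sqrt{nk}/17 . \tag{D.1}
$$

*Step 2: the family of distributions.* In environment 2, use a grid with $\Lambda=k$ and one extra point that is never eligible. Put $\zeta=\sqrt{d\log(k)/(16Np^\circ)}$, which is below one for large $N$. Give each cell $(j,\theta_j)$ mass $(1-\zeta)p^\circ/d$, and every other cell mass $p^\circ/d$. The extra point receives the remaining mass, which is at least $1-kp^\circ\ge1/2$. Every nonempty rule has positive eligibility probability in both environments, so Assumption 3 holds.

Obtain $\mathbb Q_{\theta,j}$ by restoring cell $(j,\theta_j)$ to mass $p^\circ/d$, taking the difference from the extra point. The chi-square divergence per draw is at most $2\zeta^2p^\circ/d$. For the $2N$ covariate draws, the Kullback–Leibler divergence is thus at most $4N\zeta^2p^\circ/d=\frac14\log k$.

*Step 3: regret.* A nonempty rule has $p_2(\hat h)=p^\circ(1-\zeta+\omega\zeta)$. For large $N$, we have $\kappa'\ge\kappa'(p^\circ)/2$ and $\kappa\le2k$ throughout $[(1-\zeta)p^\circ,p^\circ]$. Comparing with the rule that misses no row and using (D.1),

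$$
\mathrm{Reg}(\hat h)\ge\frac{\kappa'(p^\circ)}{8}\,\omega\zeta p^\circ\ge\frac{\omega}{544}\sqrt{\frac{nkd\log k}{N}} .
$$

The empty rule has regret at least $k/2$, which exceeds this bound for large $N$. Lemma D.1 completes the proof. $\square$
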